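\documentclass[12pt]{article}
\usepackage{amssymb, amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Strong convergence thresholds for a symmetric generalized hybrid mapping and an equilibrium problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinh, Hai and Kim proposed weakly convergent Ishikawa-type methods for finding a fixed point of a symmetric generalized hybrid mapping that also solves an equilibrium problem. We ask how quickly the Ishikawa parameter $\alpha_k$ must approach $1$ for their proximal and extragradient methods to converge strongly on linear or odd data. For linear data, a bound $\sum_{k\le n}(1-\alpha_k)^2=O(\Phi_n)$ with $\Phi_n$ nondecreasing guarantees strong convergence if and only if $\sum_n\log n/(n\Phi_n)=\infty$. The critical growth is therefore $(\log n)^2$. For odd data the critical growth is $\log n$, up to powers of $\log\log n$. Thus linearity and oddness, which give the same conclusion in the Baillon--Bruck--Reich theorem, lead to different thresholds here. The same results hold for variable proximal parameters.
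\end{abstract}

{\bf Keywords: }{\small equilibrium problem, symmetric generalized hybrid mapping, Ishikawa process, odd mapping, strong convergence.}

\section{Introduction}

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\HH$. Given $f:C\times C\to\RR$ with $f(x,x)=0$, the equilibrium problem \cite{BO} asks for a point $x^*\in C$ with
$$f(x^*,y)\ge0\quad\text{for all }y\in C.$$
Its solutions form the set $Sol(C,f)$. Following \cite{TWY}, we call $T:C\to C$ an $(\alpha,\beta,\gamma,\delta)$-symmetric generalized hybrid mapping if, for all $x,y\in C$,
\begin{multline}\label{sgh}
\alpha\|Tx-Ty\|^2+\beta\big(\|x-Ty\|^2+\|y-Tx\|^2\big)+\gamma\|x-y\|^2\\
+\delta\big(\|x-Tx\|^2+\|y-Ty\|^2\big)\le0 .
\end{multline}
Nonexpansive, nonspreading and hybrid mappings are special cases, and $T$ need not be continuous. We look for a point of $S=Sol(C,f)\cap Fix(T)$.

Let $u^k$ be the result of a proximal step for $f$ from $x^k$, with parameter $\rho_k$. For nonexpansive $T$, Tada and Takahashi \cite{TT} proved weak convergence of
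\begin{equation}\label{tt}
x^{k+1}=\beta_kx^k+(1-\beta_k)Tu^k .
\end{equation}
Dinh, Hai and Kim \cite{DHK} treated the mappings \eqref{sgh} and added an Ishikawa-type step:
\begin{equation}\label{dhk}
\begin{cases}
v^k=\alpha_kx^k+(1-\alpha_k)Tx^k,\\
x^{k+1}=\beta_kv^k+(1-\beta_k)Tu^k .
\end{cases}
\end{equation}
They also allowed $u^k$ to come from an extragradient step. Their weak convergence theorems assume $\alpha_k\to1$, at any speed.

Strong convergence fails in general, even for $f=0$ \cite{GL}. The classical exception is the theorem of Baillon, Bruck and Reich \cite{BBR}: the iterates of an averaged nonexpansive mapping converge strongly if it is odd, and in particular if it is linear. This covers the proximal form of \eqref{dhk} for odd data when $T$ is nonexpansive and all parameters are constant. Variable parameters were allowed by Br\'ezis and Lions \cite{BL} for the resolvents of one odd monotone operator. For the relaxations of one linear nonexpansive mapping they were allowed by Bauschke and Gao \cite{BG} and, under the divergent-series condition, by Bartz, Bauschke and Gao \cite{BBG}. The last two proofs use the fact that the steps commute. Without commutativity both behaviours occur. Products of three orthogonal projections can diverge in norm (see \cite{KP}), whereas the products of a decreasing sequence of positive contractions converge strongly \cite{AMO}.

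The test problem of \cite{DHK} is odd and is built from linear operators, but the parameters used for it vary and the steps need not commute. This suggests a question. \emph{Can the vanishing Ishikawa step destroy strong convergence on linear or odd data, and how large must it be to do so?}

Take $\rho_k$ constant and let $\beta_k$ vary freely in a compact subinterval of $(0,1)$. Our answer is in terms of the growth of $\sum_{k\le n}(1-\alpha_k)^2$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
data & strong convergence holds & strong convergence can fail\\
\hline
linear & $O((\log n)^2)$ & $O((\log n)^{c})$, any $c>2$\\
\hline
odd & $O(\log n/\log\log n)$ & $O(\log n\,(\log\log n)^6)$\\
\hline
\end{tabular}
\end{center}
The first row comes from an exact series test (Corollary \ref{cor}). The convergence results need no monotonicity or regularity of the parameters, and the second row includes discontinuous $T$. The same table holds for \eqref{tt}, with $(\rho_k-\rho)^2$ in place of $(1-\alpha_k)^2$.

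Section 2 lists the assumptions and auxiliary facts. Section 3 states the algorithms and proves the convergence theorems. Section 4 constructs the examples that show their sharpness.

\section{Preliminaries}

\noindent{\bf Assumptions.}
\begin{itemize}
\item[$(A_1)$] $f(x,y)+f(y,x)\le0$ on $C\times C$.
\item[$(A_2)$] Each $f(x,\cdot)$ is convex and lower semicontinuous.
\item[$(A_3)$] $\limsup_{\theta\downarrow0}f(\theta z+(1-\theta)x,y)\le f(x,y)$ for $x,y,z\in C$.
\item[$(A_4)$] There are $L_1,L_2>0$ such that, for $x,y,z\in C$,
$$f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2 .$$
\item[$(A_5)$] $T$ satisfies \eqref{sgh} with $\alpha+2\beta+\gamma\ge0$, $\alpha+\beta>0$ and $\delta\ge0$.
\end{itemize}
We assume $(A_4)$ only for the extragradient method, and the other conditions always.

The problem is \emph{odd} if $C=-C$, $T(-x)=-Tx$ and $f(-x,-y)=f(x,y)$. Then $0\in S$, because $f(0,\cdot)$ is even and convex. The problem is \emph{linear} if $C=\HH$, $T$ is linear and
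$$f(x,y)=\ip{Px+Qy}{y-x},$$
where $P,Q$ are bounded linear operators, $Q=Q^*\ge0$, and $\ip{(P-Q)x}{x}\ge0$ for all $x$. Linear problems are odd. We write $A=I-T$.

\begin{lemma}[\cite{BO,CH}]\label{res}
For $x\in\HH$ and $\rho>0$, exactly one $u\in C$ satisfies $\rho f(u,z)\ge\ip{x-u}{z-u}$ for all $z\in C$.
\end{lemma}

\begin{lemma}[Kirszbraun--Valentine \cite{Va}]\label{kir}
A nonexpansive mapping from a subset of $\HH$ into $\HH$ has a nonexpansive extension to $\HH$.
\end{lemma}

The comparison of $x$ with both $y$ and $-y$ in the next lemma is the usual way of exploiting oddness, as in \cite{BBR,BL}.

\begin{lemma}\label{hyb}
Let $\kappa=\alpha/(\alpha+\beta)$. For $x,y\in C$,
\begin{equation}\label{h1}
2\ip{x-y}{Ax-Ay}\ge\|Ax\|^2+\|Ay\|^2-2\kappa\ip{Ax}{Ay}.
\end{equation}
If the problem is odd, then $\|Ax\|^2\le2\ip{Ax}{x}$, $\|Tx\|\le\|x\|$, and
\begin{equation}\label{h2}
|\ip{x}{Ay}+\ip{y}{Ax}|\le(1+|\kappa|)\big(\ip{Ax}{x}+\ip{Ay}{y}\big).
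\end{equation}
\end{lemma}
\pf The left side of \eqref{sgh} equals
\begin{multline*}
(\alpha+2\beta+\gamma)\|x-y\|^2-2(\alpha+\beta)\ip{x-y}{Ax-Ay}\\
+(\alpha+\beta+\delta)(\|Ax\|^2+\|Ay\|^2)-2\alpha\ip{Ax}{Ay},
\end{multline*}
which gives \eqref{h1}. In the odd case, $y=0$ gives $\|Ax\|^2\le2\ip{Ax}{x}$, and this is equivalent to $\|Tx\|\le\|x\|$. For \eqref{h2}, apply \eqref{h1} to $\pm y$ and use $\|Ax\|\|Ay\|\le\ip{Ax}{x}+\ip{Ay}{y}$. \epf

For odd problems we also need a fact about estimation under Gaussian noise. Here $\|\cdot\|_2$ is the $L^2$ norm of a random variable or vector.

\begin{lemma}\label{est}
Let $X,a$ be random vectors in a Euclidean space, with $\|X\|\le R$ and $\|a\|_2<\infty$. Let $G_1,G_2,\dots$ be independent standard Gaussian vectors, independent of $(X,a)$. Let $\mathcal F_m$ be generated by $X+G_1,\dots,X+G_m$, and put $X_m=\EE[X|\mathcal F_m]$, $a_m=\EE[a|\mathcal F_m]$. For each power of two $M=2^l$ there is an integer $m\in(M,2M]$ with
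$$\|\ip{X-X_m}{a_m}\|_2\le\frac{l+1+2R}{\sqrt M}\,\|a\|_2 .$$
\end{lemma}
\pf Let $v\in L^2$ be $\mathcal F_{m-i}$-measurable, where $1\le i\le m$. Then $\ip{X_m}{v}$ is the best $\mathcal F_m$-measurable approximation of $\ip Xv$ in $L^2$. Comparing it with $\ip{X+i^{-1}(G_{m-i+1}+\dots+G_m)}{v}$, we get
\begin{equation}\label{e1}
\|\ip{X-X_m}{v}\|_2\le\|v\|_2/\sqrt i .
\end{equation}
Decompose
$$a_m=(a_m-a_{m-1})+\sum_{j=0}^{l-1}(a_{m-2^j}-a_{m-2^{j+1}})+a_{m-M}.$$
Martingale increments are orthogonal. Hence the mean of $\|a_{m-2^j}-a_{m-2^{j+1}}\|_2^2$ over $m\in(M,2M]$ is at most $2^j\|a\|_2^2/M$, and the mean of $\|a_m-a_{m-1}\|_2^2$ is at most $\|a\|_2^2/M$.

Pair each term of the decomposition with $X-X_m$, and take the root mean square over $m$ and the probability space. The first term gives at most $2R\|a\|_2/\sqrt M$. By \eqref{e1}, each of the other $l+1$ terms gives at most $\|a\|_2/\sqrt M$. The triangle inequality finishes the proof. \epf

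\section{Main Results}

We study the following two methods from \cite{DHK}.\medskip

\noindent{\bf Algorithm 1}
\begin{itemize}
\item[]{\bf Initialization.} Take $x^0\in C$ and sequences
$$\alpha_k\in[\underline\alpha,1]\subset(0,1],\quad\beta_k\in[\underline\beta,\bar\beta]\subset(0,1),\quad\rho_k\in[\underline\rho,\bar\rho]\subset(0,\infty).$$
\item[]{\it Step 1.} Let $u^k$ be given by Lemma \ref{res} for $x^k$ and $\rho_k$. Put $y^k=u^k$.
\item[]{\it Step 2.} Compute $x^{k+1}$ by \eqref{dhk}.
\end{itemize}

\noindent{\bf Algorithm 2}
\begin{itemize}
\item[]{\bf Initialization.} As above, with $2\bar\rho\max\{L_1,L_2\}<1$.
\item[]{\it Step 1.} Let $y^k$ minimize $\rho_kf(x^k,\cdot)+\frac12\|\cdot-x^k\|^2$ on $C$. Then let $u^k$ minimize $\rho_kf(y^k,\cdot)+\frac12\|\cdot-x^k\|^2$ on $C$.
\item[]{\it Step 2.} Compute $x^{k+1}$ by \eqref{dhk}.
\end{itemize}
The condition $\alpha_k\to1$ of \cite{DHK} implies our condition on $\alpha_k$ after finitely many steps. Put
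\begin{gather*}
p_k=1-\alpha_k\beta_k,\qquad q_k=(1-\beta_k)\rho_k,\\
a_k=\frac{\beta_k(1-\alpha_k)Ax^k+(1-\beta_k)Au^k}{p_k},\qquad b_k=\frac{x^k-u^k}{\rho_k}.
\end{gather*}
Then $x^{k+1}=x^k-p_ka_k-q_kb_k$. Our criteria involve only the ratio of the two weights. Fix $\lambda\in\RR$ and define
$$\eps_k=\frac{p_k}{q_k}-\lambda,\qquad V_n=1+\sum_{k\le n}\eps_k^2,\qquad t_k=\sum_{i<k}q_i .$$
With $\lambda=1/\rho$, we have
\begin{equation}\label{two}
\eps_k=\frac{\beta_k(1-\alpha_k)}{\rho(1-\beta_k)}\ \text{ if }\rho_k\equiv\rho,\qquad\eps_k=\frac1{\rho_k}-\frac1\rho\ \text{ if }\alpha_k\equiv1 .
\end{equation}

Let $d_k=\|x^k\|^2-\|x^{k+1}\|^2$. Let $X$ be the piecewise affine curve with $X(t_k)=x^k$. In this section, $a,b,d,\eps$ are the step functions equal to $a_k,b_k,d_k,\eps_k$ on $[t_k,t_{k+1})$. Thus
\begin{equation}\label{ode}
\dot X=-(\lambda a+b)-\eps a .
\end{equation}
The constants in $\lesssim$ and $O(\cdot)$ may depend on the problem, the starting point and the parameter sequences, but not on the indices or times.

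\begin{lemma}\label{basic}
For an odd problem and either algorithm, $d_k\ge0$ and the following hold.
\begin{itemize}
\item[(i)] $\|x^k-y^k\|^2+\|x^k-u^k\|^2+\ip{Au^k}{u^k}+\|a_k\|^2+\|b_k\|^2\lesssim d_k$.
\item[(ii)] $\ip{b_k}{z}-f(y^k,z)\lesssim d_k$, uniformly in $z\in C$.
\item[(iii)] For $g\in\{a,b\}$ and $t,t'\ge0$,
$$|\ip{X(t)}{g(t')}+\ip{X(t')}{g(t)}|\lesssim d(t)+d(t').$$
\end{itemize}
\end{lemma}
\pf We omit the index $k$ where possible. Both algorithms satisfy
\begin{equation}\label{opt}
\rho[f(y,z)-f(y,u)]\ge\ip{x-u}{z-u},\qquad z\in C .
\end{equation}
In Algorithm 1, $f(y,u)=0$. In Algorithm 2, the optimality of $y$ and $(A_4)$ give
$$\rho f(y,u)\ge\ip{x-y}{u-y}-\rho L_1\|x-y\|^2-\rho L_2\|y-u\|^2 .$$
Expanding the inner products, we obtain in both cases
\begin{equation}\label{star}
2\rho f(y,z)\ge2\ip{x-u}{z}-(\|x\|^2-\|u\|^2)+c\big(\|x-y\|^2+\|y-u\|^2\big),
\end{equation}
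with $c=1$ and $c=1-2\bar\rho\max\{L_1,L_2\}$ respectively. Since $f(y,0)\le-f(0,y)\le0$, it follows that
$$\|x\|^2-\|u\|^2\ge c(\|x-y\|^2+\|y-u\|^2).$$

The point $x^{k+1}$ is the convex combination of $x,Tx,Tu$ with weights $w_0=\alpha_k\beta_k$, $w_1=\beta_k(1-\alpha_k)$ and $w_2=1-\beta_k$. Therefore
\begin{multline*}
d_k\ge w_1\big[(\|x\|^2-\|Tx\|^2)+w_0\|Ax\|^2\big]\\
+w_2\big[(\|x\|^2-\|u\|^2)+(\|u\|^2-\|Tu\|^2)+w_0\|x-Tu\|^2\big].
\end{multline*}
All five terms are nonnegative, and $w_0,w_2$ are bounded away from zero. Using $2\ip{Az}{z}=\|z\|^2-\|Tz\|^2+\|Az\|^2$ and $\|Au\|\le\|u-x\|+\|x-Tu\|$, we get
\begin{equation}\label{diss}
w_1\ip{Ax}{x}+\ip{Au}{u}+(\|x\|^2-\|u\|^2)\lesssim d_k .
\end{equation}
This proves (i), and \eqref{star} then gives (ii).

By symmetry and $(A_1)$, $f(y^k,\pm y^l)+f(y^l,\pm y^k)\le0$. So (ii) yields
$$|\ip{b_k}{y^l}+\ip{b_l}{y^k}|\lesssim d_k+d_l .$$
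On $[t_k,t_{k+1})$ the points $X(t),x^k,y^k,u^k$ are within $O(\sqrt{d_k})$ of each other. This gives (iii) for $b$. For $a$, apply \eqref{h2} to the four pairs in $\{x^k,u^k\}\times\{x^l,u^l\}$, average with the weights that define $a_k$ and $a_l$, and use \eqref{diss}. Then replace the averaged points by $X(t)$ and $X(t')$ in the same way. \epf

In particular, $d$ is bounded and integrable, $\|X(t)\|\le\|x^0\|$, and $\tau=\lim_{t\to\infty}\|X(t)\|$ exists. For a large integer $s$, let
$$I_s=[s,s^{12}],\qquad E_s=\int_{I_s}d(t)\,dt,$$
and let $\nu=\nu_s$ be the measure on $I_s$ with density $(s^{12}-t)/(s^{12}-s)$. Then $E_s\to0$ and $\int\eps^2\,d\nu\lesssim V_{s^{13}}$. For $s_j=2^{13^j}$ the intervals $I_{s_j}$ are disjoint, so
\begin{equation}\label{sum}
\sum_jE_{s_j}<\infty .
\end{equation}
For any $C^1$ function $h$, integration by parts gives
\begin{equation}\label{parts}
\frac1{|I_s|}\int_{I_s}h(X(t))\,dt-h(X(s))=\int\ip{\nabla h(X)}{\dot X}\,d\nu .
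\end{equation}
Call $t\in I_s$ \emph{typical} if $\nu\{t':\|X(t')-X(t)\|\le s^{-1/2}\}\ge s^4$.

\begin{lemma}\label{typ}
The points of $I_s$ that are not typical have Lebesgue measure $O(|I_s|/s)$.
\end{lemma}
\pf Let $\ell(t)=\int_t^{t+s^5}\|\dot X\|$. Then $\int_0^\infty\ell^2\le s^{10}\int_0^\infty\|\dot X\|^2\lesssim s^{10}$. So $\ell(t)\le s^{-1/2}$ outside a set of measure $O(s^{11})$. If also $s\le t\le s^{12}-2s^{11}$, the density of $\nu$ is at least $1/s$ on $[t,t+s^5]$, and $t$ is typical. \epf

Both convergence proofs follow one plan. If $X$ does not converge, we build from $\nu$ a function $h$ that is small at $X(s)$ and large at typical points. The function is chosen so that the term $\lambda a+b$ in \eqref{ode} contributes almost nothing to \eqref{parts}. The term $\eps a$ must then account for the difference, and this forces $V_{s^{13}}E_s$ to be large.

\begin{theorem}\label{lin}
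Let the problem be linear, and suppose that
\begin{equation}\label{test}
\sum_{n\ge2}\frac{\log n}{nV_n}=\infty .
\end{equation}
Then the sequence $\{x^k\}$ of either algorithm converges strongly to the projection of $x^0$ onto $S$. If $T$ or $P$ is self-adjoint, condition \eqref{test} is not needed.
\end{theorem}
\pf Each step is a linear nonexpansive map fixing $S$ pointwise, so it leaves $S^\perp$ invariant. We may therefore assume $x^0\in S^\perp$, and we must show that $\tau=0$. Suppose $\tau>0$.

\emph{Step 1: reduction to skew operators.} Put $F=P+Q$. Then
$$f(y,z)=\ip{Fy}{z-y}+\ip{Q(z-y)}{z-y},\qquad\ip{Fz}{z}\ge2\ip{Qz}{z}\ge0 .$$
Define a continuous Hilbert seminorm by
$$[z]^2=\ip{Az}{z}+\ip{Fz}{z}+\|Fz\|^2 .$$
Its kernel is $\ker A\cap\ker F=S$. A positive self-adjoint operator $B$ satisfies $\|Bz\|^2\le\|B\|\ip{Bz}{z}$. Applied to $A+A^*$, $F+F^*$ and $Q$, this shows that $Az,A^*z,Fz,F^*z,Qz$ all have norm $O([z])$.

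By \eqref{opt}, $b_k=Fy^k+2Q(u^k-y^k)$, so $\|Fy^k\|^2\lesssim d_k$. Lemma \ref{basic}(ii) gives $\frac12\ip{Fy^k}{y^k}\le-f(y^k,0)\lesssim d_k$. Together with Lemma \ref{basic}(i), we obtain $[X(t)]^2\lesssim d(t)$. Also, $a_k$ is the image under $A$ of a point within $O(\sqrt{d_k})$ of $X(t)$ for $t\in[t_k,t_{k+1})$. Hence, with $A_0=(A-A^*)/2$ and $F_0=(F-F^*)/2$,
\begin{equation}\label{skew}
|\ip{\dot X+(\lambda A_0+F_0)X+\eps A_0X}{z}|\lesssim\sqrt d\,[z],\qquad z\in\HH .
\end{equation}

\emph{Step 2: the function $h$.} The operator $R=\int\ip{\cdot}{X}X\,d\nu$ is positive and has finite rank. Let $\mu_i$ be its nonzero eigenvalues, with orthonormal eigenvectors $e_i$. Then $X=\sum_i\sqrt{\mu_i}\,U_ie_i$ on $I_s$, where the functions $U_i$ are orthonormal in $L^2(\nu)$.

Let $\phi(\mu)$ be $0$ for $\mu\le s^2$, be $1$ for $\mu\ge s^3$, and be affine in $\log\mu$ in between. Put $\Theta=\phi(R)$ and $h(x)=\ip{\Theta x}{x}$. We have
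\begin{equation}\label{tr}
\int[\Theta X]^2d\nu=\sum_i\mu_i\phi(\mu_i)^2[e_i]^2\le\sum_i\mu_i[e_i]^2=\int[X]^2d\nu\lesssim E_s .
\end{equation}

Let $z_s=\Theta X(s)$. Since $\phi(\mu)^2\le\mu/s^2$, the Cauchy--Schwarz inequality and \eqref{tr} give $[z_s]\lesssim\sqrt{E_s}/s$. By \eqref{skew} and skewness, $|\ip{\dot X(t)}{z_s}|\lesssim[z_s]$ for almost all $t\ge0$. Integration over $[0,s]$ gives
$$h(X(s))=\ip{x^0}{z_s}+O(\sqrt{E_s}).$$
The vectors $z_s$ are bounded and $[z_s]\to0$, so all their weak cluster points lie in $S$. As $x^0\perp S$, we conclude that $h(X(s))\to0$.

Now let $t$ be typical, and let $e$ be a unit vector in the spectral subspace of $R$ for $[0,s^3]$. Then
$$s^3\ge\ip{Re}{e}\ge s^4\big(|\ip{X(t)}{e}|-s^{-1/2}\big)_+^2 .$$
Hence $h(X(t))\ge\|X(t)\|^2-4/s$. By Lemma \ref{typ}, the left side of \eqref{parts} is at least $\tau^2-o(1)$.

\emph{Step 3: the right side of \eqref{parts}.} For every bounded skew operator $B$,
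$$\int\ip{BX}{\Theta X}\,d\nu=\sum_i\mu_i\phi(\mu_i)\ip{Be_i}{e_i}=0 .$$
By \eqref{skew} and \eqref{tr}, the right side of \eqref{parts} is therefore $-2J+O(E_s)$, where $J=\int\eps\ip{A_0X}{\Theta X}\,d\nu$. The matrix $\eps_{ij}=\int\eps U_iU_j\,d\nu$ is symmetric and $A_{ij}=\ip{A_0e_i}{e_j}$ is antisymmetric. Thus
$$J=\frac12\sum_{i,j}\sqrt{\mu_i\mu_j}\,\big(\phi(\mu_j)-\phi(\mu_i)\big)\eps_{ij}A_{ij}.$$
We have $|\phi(\mu)-\phi(\mu')|\le|\log(\mu/\mu')|/\log s$ and $\sqrt{\mu\mu'}\,|\log(\mu/\mu')|\le\mu+\mu'$. The inequalities of Cauchy--Schwarz and Bessel now give
\begin{align*}
|J|&\le\frac1{\log s}\sum_{i,j}\mu_i|\eps_{ij}||A_{ij}|
\le\frac1{\log s}\Big(\sum_i\mu_i\int\eps^2U_i^2\,d\nu\Big)^{1/2}\Big(\sum_i\mu_i\|A_0e_i\|^2\Big)^{1/2}\\
&=\frac1{\log s}\Big(\int\eps^2\|X\|^2d\nu\Big)^{1/2}\Big(\int\|A_0X\|^2d\nu\Big)^{1/2}
\lesssim\frac{\sqrt{V_{s^{13}}E_s}}{\log s}.
\end{align*}
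Comparing with Step 2, we get $(\log s)^2/V_{s^{13}}\lesssim E_s$ for large $s$. Consequently, for large $j$,
$$\sum_{s_{j+1}\le n<s_{j+2}}\frac{\log n}{nV_n}\lesssim\frac{(\log s_j)^2}{V_{s_{j+1}}}\lesssim E_{s_j}.$$
By \eqref{sum}, this contradicts \eqref{test}.

If $T$ is self-adjoint, then $J=0$, and \eqref{parts} gives $\tau=0$ directly. If $P$ is self-adjoint, then $F_0=0$. In that case define $t_k$ with $p_i$ in place of $q_i$. Then \eqref{skew} holds with $\lambda=1$ and $\eps=0$, and again $J=0$. \epf

\begin{remark}
The bound on $J$ is similar in spirit to the estimates for commutators with an operator logarithm in \cite{VMV}.
\end{remark}

For an odd problem, Lemma \ref{basic}(iii) gives approximate skewness only for pairs of points. It survives convex combinations, but not the signed combinations that occur in $\Theta X$. We therefore replace $\Theta X$ by a conditional mean given Gaussian observations. This device is familiar from estimation theory \cite{GSV} and stochastic localization \cite{El}.

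\begin{theorem}\label{odd}
Let the problem be odd, and suppose that $V_n=O(\log n/\log\log n)$. Then the sequence $\{x^k\}$ of either algorithm converges strongly to a point of $S$.
\end{theorem}
\pf Suppose that $X$ does not converge strongly.

\emph{Step 1: the curve spends little time near $X(s)$.} We claim that for some $\eta>0$ and all large $s$,
\begin{equation}\label{rare}
|\{t\ge s:\|X(t)-X(s)\|\le\eta\}|\le s^2 .
\end{equation}
Otherwise there are $\sigma_i\to\infty$ and $\sigma_i'\ge\sigma_i$ with
$$\|X(\sigma_i')-X(\sigma_i)\|\to0,\qquad\sigma_i^2\,d(\sigma_i')\le\int_{\sigma_i}^\infty d\to0 .$$
Lemma \ref{basic} gives $|\ip{\dot X(t)}{X(\sigma_i')}|\lesssim d(t)+\sqrt{d(\sigma_i')}$. Integrating from a fixed $t$ to $\sigma_i$, we find
$$\limsup_i\|X(t)-X(\sigma_i')\|^2\le\|X(t)\|^2-\tau^2+O\Big(\int_t^\infty d\Big).$$
The right side tends to $0$ as $t\to\infty$. So $X$ is Cauchy, a contradiction.

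\emph{Step 2: the function $h$.} For each $s$ we work in the finite-dimensional span of the vectors $x^k,a_k,b_k$ with $t_k\le s^{12}$. Let $\xi$ be a random time with law $\nu/|\nu|$, where $|\nu|=\nu(I_s)$. Let $G_1,G_2,\dots$ be independent standard Gaussian vectors, independent of $\xi$. Let $\Gamma$ be a large constant, fixed below, and let $M$ be the power of two in $[\Gamma\log s,2\Gamma\log s)$.

Choose $m\in(M,2M]$ by applying Lemma \ref{est} to $X(\xi)$ and $a(\xi)$. For a function $g$ of time, write $\hat g=\EE[g(\xi)|\mathcal F_m]$. Then
\begin{equation}\label{mm}
\|\ip{X(\xi)-\hat X}{\hat a}\|_2\lesssim\frac{\log\log s}{\sqrt{\log s}}\,\|a(\xi)\|_2 .
\end{equation}
Fix a $C^1$ function $\phi:\RR\to[0,1]$ equal to $0$ on $(-\infty,5/2]$ and to $1$ on $[7/2,\infty)$. With $W=G_1+\dots+G_m$, define
\begin{gather*}
Z(y)=\int\exp\Big(\ip{y}{X(t')}-\frac m2\|X(t')\|^2\Big)d\nu(t'),\\
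h(x)=\EE\,\phi\Big(\frac{\log Z(mx+W)-m\tau^2/2}{\log s}\Big).
\end{gather*}
Since $\nabla\log Z$ is bounded and continuous, $h$ is $C^1$. Completing the square gives
$$\log Z(mx+W)=\frac m2\|x\|^2+\ip Wx+\log N(x),$$
where
$$N(x)=\int\exp\Big(\ip{W}{X(t')-x}-\frac m2\|X(t')-x\|^2\Big)d\nu(t').$$
For $x=X(t)$, the argument of $\phi$ is thus $\log N(x)/\log s+o(1)$ in probability, uniformly in $t\in I_s$.

If $t$ is typical, Jensen's inequality on the set in the definition of typicality gives
$$\log N(X(t))\ge4\log s+\ip Wz-\frac m{2s}$$
for a nonrandom $z$ with $\|z\|\le s^{-1/2}$. Hence $h(X(t))\to1$, uniformly over typical $t$.

Next take $x=X(s)$. By \eqref{rare}, the part of $N(x)$ with $\|X(t')-x\|\le\eta$ has expectation at most $s^2$. The set $X(I_s)$ lies in the convex hull of $O(s^{12})$ iterates. By the Gaussian tail bound, with probability tending to one,
$$\sup_{t'\in I_s}\ip W{X(t')-x}\le11\|x^0\|\sqrt{m\log s}.$$
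Fix $\Gamma$ with $11\|x^0\|/\sqrt\Gamma\le\eta^2/4$ and $\Gamma\eta^2\ge48$. On this event the rest of $N(x)$ is at most $s^{12}e^{-m\eta^2/4}\le1$. Markov's inequality now shows that $h(X(s))\to0$. By Lemma \ref{typ}, the left side of \eqref{parts} tends to $1$.

\emph{Step 3: the right side of \eqref{parts}.} Let $Y=mX(\xi)+W$, the sum of the observations. By Bayes' formula, the conditional law of $\xi$ given $\mathcal F_m$ has $\nu$-density
$$Z(Y)^{-1}\exp\Big(\ip Y{X(t')}-\frac m2\|X(t')\|^2\Big).$$
So $\nabla\log Z(Y)=\hat X$. Differentiating under the expectation in $h$ gives
$$\int\ip{\nabla h(X)}{\dot X}\,d\nu=|\nu|\,\EE\big[\Lambda\ip{\hat X}{\dot X(\xi)}\big],$$
where
$$\Lambda=\frac m{\log s}\,\phi'\Big(\frac{\log Z(Y)-m\tau^2/2}{\log s}\Big)$$
is $\mathcal F_m$-measurable and $|\Lambda|\lesssim1$. Integrate Lemma \ref{basic}(iii) against the conditional law, first in one variable and then in both. For $g\in\{a,b\}$ we get
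$$|\ip{\hat X}{g(\xi)}+\ip{X(\xi)}{\hat g}|\lesssim d(\xi)+\hat d,\qquad|\ip{\hat X}{\hat g}|\lesssim\hat d .$$
Since $|\nu|\,\EE\hat d\le E_s$, the term $\lambda a+b$ in \eqref{ode} contributes
$$-|\nu|\,\EE\big[\Lambda\ip{\hat X}{\lambda\hat a+\hat b}\big]=O(E_s).$$
For the term $\eps a$, the same two estimates give
$$\ip{\hat X}{a(\xi)}=-\ip{X(\xi)-\hat X}{\hat a}+O(d(\xi)+\hat d).$$
The function $\eps$ is bounded. So the Cauchy--Schwarz inequality and \eqref{mm} yield
$$1-o(1)\lesssim E_s+\frac{\log\log s}{\sqrt{\log s}}\sqrt{V_{s^{13}}E_s}\lesssim E_s+\sqrt{E_s\log\log s}.$$
Thus $E_{s_j}\gtrsim1/j$ for large $j$, contrary to \eqref{sum}. We conclude that $x^k\to x^*$ for some $x^*\in C$.

\emph{Step 4: the limit lies in $S$.} By Lemma \ref{basic}(i), $u^k,y^k\to x^*$ and $Au^k\to0$. Applying \eqref{h1} to $x^*$ and $u^k$ gives $Ax^*=0$. Lemma \ref{basic}(ii), $(A_1)$ and $(A_2)$ give $f(z,x^*)\le0$ for all $z\in C$. For $z_\theta=\theta z+(1-\theta)x^*$ with $0<\theta\le1$, convexity yields $0=f(z_\theta,z_\theta)\le\theta f(z_\theta,z)$. Now $(A_3)$ gives $f(x^*,z)\ge0$. \epf

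\begin{remark}
The experiments with Algorithm 2 in \cite{DHK} use constant $\rho_k$ and $\alpha_k=1-1/(k+2)$. For this choice $V_n$ is bounded, so the convergence is strong on every odd problem satisfying our assumptions.
\end{remark}

\section{Examples}

We first reduce the construction of an example to that of a suitable sequence. Prescribing an orbit and then extending the mapping is the method of Genel and Lindenstrauss \cite{GL}.

\begin{lemma}\label{real}
Fix parameters as in Algorithm 1. Suppose that for large $k$ we are given unit vectors $z_k\rightharpoonup0$ and vectors $a_k,c_k$ in a separable Hilbert space, and numbers $\sigma_k\ge0$, such that
\begin{gather}
\sum_k\big(\|a_k\|^2+\|c_k\|^2+\sigma_k+\|z_{k+1}-z_k+q_k(c_k+\eps_ka_k)\|\big)<\infty,\label{r1}\\
|\ip{z_k}{g_l}+\ip{z_l}{g_k}|\le\sigma_k+\sigma_l\qquad\text{for }g\in\{a,c\}\text{ and all }k,l .\label{r2}
\end{gather}
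Then there is an odd problem on $C=\HH=\ell^2$ on which each algorithm, from a suitable starting point, generates a sequence with no strongly convergent subsequence. Here $T$ is firmly nonexpansive and $f(x,y)=\ip{Fx}{y-x}$ with $F$ monotone and Lipschitz. If all $\sigma_k=0$, the problem can be taken linear.
\end{lemma}
\pf Put $b_k=c_k-\lambda a_k$ and $\eta_k=z_{k+1}-z_k+p_ka_k+q_kb_k$. Then $\sum\|\eta_k\|<\infty$. Adjoin orthonormal vectors $e_k$, orthogonal to the given space. Add $\sqrt{\sigma_k}\,e_k$ to both $a_k$ and $b_k$, and add $\sum_{l\ge k}(p_l+q_l)\sqrt{\sigma_l}\,e_l$ to $z_k$. This leaves $\eta_k$ unchanged. We still have $z_k\rightharpoonup0$ and $\|z_k\|\to1$, and \eqref{r2} holds for $g\in\{a,b\}$ with right side $K(\sigma_k+\sigma_l)$ for some constant $K$.

Let $z_k'=z_k+2K\sqrt{\sigma_k}\,e_k$. For $g\in\{a,b\}$ and all $k,l$, it follows that $\ip{z_k'\pm z_l'}{g_k\pm g_l}\ge0$. So for every $\mu>0$ the assignment
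$$\pm(z_k'+\mu g_k)\longmapsto\pm(z_k'-\mu g_k)$$
is well defined and nonexpansive. Extend it by Lemma \ref{kir}, and let $N$ be the odd part of the extension. If all $\sigma_k=0$, the assignment preserves inner products. In that case we instead extend it to a linear isometry on the closed span of its domain, and by zero on the orthogonal complement.

In both cases $B=(I-N)/(2\mu)$ satisfies
\begin{equation}\label{coco}
\ip{Bx-By}{x-y}\ge\mu\|Bx-By\|^2,\qquad B(z_k'+\mu g_k)=g_k .
\end{equation}
Call this operator $A$ when $g=a$ and $F$ when $g=b$. Take $\mu\ge\max\{1,2\bar\rho\}$, $T=I-A$ and $f(x,y)=\ip{Fx}{y-x}$. Then $T$ is firmly nonexpansive, and all assumptions hold with $L_1=L_2=1/(2\mu)$.

Consider an orbit of either algorithm. Let $w_1,w_2$ be as in Lemma \ref{basic}, let $w_3=q_k$, and put
\begin{gather*}
\Delta_1=Ax^k-a_k,\qquad\Delta_2=Au^k-a_k,\qquad\Delta_3=Fy^k-b_k,\\
\Sigma=\sum_{i=1}^3w_i\|\Delta_i\|^2,\qquad r_k=\|a_k\|+\|b_k\|+\sqrt{\sigma_k}.
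\end{gather*}
Then $x^{k+1}-z_{k+1}+\eta_k=x^k-z_k-\sum_iw_i\Delta_i$. Both $\|x^k-u^k\|$ and $\|x^k-y^k\|$ are at most $2\bar\rho\|Fy^k\|$, which is $O(\sqrt\Sigma+r_k)$. By \eqref{coco},
$$\ip{\Delta_i}{x^k-z_k}\ge\mu\|\Delta_i\|^2-K_1\|\Delta_i\|(\sqrt\Sigma+\mu r_k).$$
Hence
$$\|x^{k+1}-z_{k+1}+\eta_k\|^2\le\|x^k-z_k\|^2-(2\mu-K_2)\Sigma+K_2\mu r_k\sqrt\Sigma ,$$
where $K_1,K_2$ do not depend on $\mu$, $k$ or the orbit. For $\mu\ge K_2$ the right side is at most $\|x^k-z_k\|^2+K_2^2\mu r_k^2$. If $x^n=z_n$, induction gives
$$\sup_{k\ge n}\|x^k-z_k\|\le K_2\Big(\mu\sum_{k\ge n}r_k^2\Big)^{1/2}+\sum_{k\ge n}\|\eta_k\| .$$

Each step of the algorithm differs from the identity by a map with Lipschitz constant $O(1/\mu)$. Fix $\mu$ so large that every step is onto. Then choose $n$ so that the last bound is at most $1/4$, and choose $x^0$ so that $x^n=z_n$. A strong cluster point of $\{x^k\}$ would have norm at most $1/4$, since $z_k\rightharpoonup0$. It would also have norm at least $3/4$, since $\|z_k\|\to1$. So there is none. \epf

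From now on $\eps(t)$ denotes a prescribed function, and we consider parameters with
\begin{equation}\label{sched}
\eps_k=\eps(t_k)\quad\text{for all large }k .
\end{equation}
Suppose $0\le\eps(t)\to0$. By \eqref{two}, condition \eqref{sched} can be met for any given $\{\beta_k\}$ and $\rho$. We can either keep $\rho_k\equiv\rho$ and choose $\alpha_k\to1$, or keep $\alpha_k\equiv1$ and choose $\rho_k\to\rho$ recursively.

\begin{theorem}\label{exlin}
Let $\eps$ be a bounded $C^3$ function on a half-line $[t_*,\infty)$, $t_*>0$, with
$$\eps'<0,\qquad t|\eps''|+t^2|\eps'''|\lesssim|\eps'|,\qquad\int_{t_*}^\infty\frac{dt}{t^4\eps'(t)^2}<\infty .$$
If \eqref{sched} holds, then the conclusion of Lemma \ref{real} holds with a linear problem.
\end{theorem}
\pf Let $\omega(u)=-e^u\eps'(e^u)$. The first two derivatives of $\log\omega$ are bounded. Extend $\log\omega$ to a $C^2$ function on $\RR$ with these derivatives bounded by some $M$. Define
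$$D(u,v)=\frac{\int_0^1e^{-(v+\theta(u-v))}\,d\theta}{\int_0^1\omega(v+\theta(u-v))\,d\theta}.$$
This function is symmetric, and
\begin{gather}
(\eps(e^u)-\eps(e^v))D(u,v)=e^{-u}-e^{-v}\qquad(u,v\ge\log t_*),\label{dd}\\
|\partial_u^iD(u,v)|\lesssim e^{(M+1)|u-v|}D(v,v)\qquad(i=0,1,2).\label{db}
\end{gather}
Put $N=M+2$ and $\varphi(\xi)=2N^{3/2}\xi e^{-N\xi}1_{\{\xi>0\}}$. In $L^2(\RR)$, let $z(t)=\varphi(\cdot-\log t)$. These are unit vectors tending weakly to $0$, and
$$\ip{z(e^u)}{z(e^v)}=g(u-v),\qquad g(u)=(1+N|u|)e^{-N|u|}.$$

The kernel $K(u,v)=g'(u-v)D(u,v)$ is antisymmetric. Since $g'(u)=-N^2ue^{-N|u|}$, estimate \eqref{db} shows that $K(\cdot,v)$ has norm $O(D(v,v))$ in the Sobolev space $H^2(\RR)$. Define
$$a(t)=\frac1{2N^{3/2}}(N-\partial_u)^2K(\cdot,\log t),\qquad c(t)=-\dot z(t)-\eps(t)a(t).$$
The distribution $(N+\partial)^2\varphi$ is $2N^{3/2}$ times the Dirac mass at $0$. Therefore $\ip{z(e^u)}{a(e^v)}=K(u,v)$. By \eqref{dd},
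\begin{multline*}
\ip{z(e^u)}{c(e^v)}+\ip{z(e^v)}{c(e^u)}\\
=-g'(u-v)(e^{-u}-e^{-v})+(\eps(e^u)-\eps(e^v))K(u,v)=0 .
\end{multline*}
So the values of $z,a,c$ at the times $t_k$ satisfy \eqref{r2} with $\sigma_k=0$.

It remains to check \eqref{r1}. We have $\|\dot z(t)\|\lesssim1/t$ and
$$\|a(t)\|\lesssim D(\log t,\log t)=\frac1{t^2|\eps'(t)|}.$$
The last function varies by a bounded factor on each $[t_k,t_{k+1}]$. Hence $a(t_k)$ and $c(t_k)$ are square summable. Finally, $\|\varphi'(\cdot-\theta)-\varphi'\|^2=2(g''(\theta)-g''(0))=O(|\theta|)$. This gives
$$\|z(t_{k+1})-z(t_k)-q_k\dot z(t_k)\|\lesssim t_k^{-3/2},$$
which is summable. \epf

The next example exploits the slack $\sigma_k$. It replaces a travelling wave by a mixture of logarithmically many rotations with almost the same correlations, and then stops the rotations one by one. Approximating a correlation function by random cosines is a standard step; see \cite{RR}.

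\begin{theorem}\label{exodd}
There is a function $0\le\eps(t)\to0$ such that, whenever \eqref{sched} holds, we have $V_n=O(\log n\,(\log\log n)^6)$ and the conclusion of Lemma \ref{real} holds.
\end{theorem}
\pf Fix a real $\varphi\in C_c^\infty(0,1)$ of unit $L^2$ norm, and let $g(u)=\int\varphi(\xi)\varphi(\xi-u)\,d\xi$. Then $g(u)=0$ for $|u|\ge1$. Also $g(u)=\EE\cos(\Omega u)$, where $\Omega\ge0$ has a bounded, rapidly decreasing density. For large $j$ put
$$N_j=\exp(1.1^j),\qquad\theta_j=N_j^{11},\qquad D_j=\lceil10j^4\log N_j\rceil .$$
Note that $\theta_{j-1}=N_j^{10}$. We sometimes omit the index $j$.

\emph{Step 1: frequencies.} There are $\Omega_1,\dots,\Omega_D\in[1/N,N]$ with
\begin{equation}\label{cos}
\Big|\frac1D\sum_i\cos(\Omega_iu)-g(u)\Big|\le2j^{-2}\qquad(|u|\le N).
\end{equation}
Indeed, $D$ independent copies of $\Omega$ all lie in $[1/N,N]$ with probability $1-O(D/N)$. For a fixed $u$, Hoeffding's inequality bounds the probability of a deviation above $j^{-2}$ by $2\exp(-Dj^{-4}/2)\le2N^{-5}$. Take a union bound over a grid of mesh $N^{-2}$, which has $O(N^3)$ points. Between grid points the error changes by $O(1/N)$. This proves \eqref{cos}. Put $\omega_i=\Omega_i/\theta_{j-1}\in[1/\theta_j,N^{-9}]$.

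\emph{Step 2: stopping the rotations.} Divide $[0,\infty)$ into consecutive intervals $J_j$, indexed by the large integers $j$. The interval $J_j$ consists of an initial part of length $3\theta_j$, followed by $D_j$ slots of length $9\theta_j$.

For the $i$th slot, let $M_i=\lceil\theta_j\omega_i/(2\pi)\rceil$ and $\vartheta_i=\pi/(4M_i)$. Starting at the left end of the slot, lay off $M_i$ periods of length $2\pi/\omega_i$. Their total length is at most $8\theta_j$. Call the second half of each period \emph{active}. Set $\eps(t)=j\theta_j^{-1/2}$ at the active times of $J_j$, and $\eps(t)=0$ elsewhere. We take $\eps$ and all time derivatives to be right-continuous.

In $\RR^3$ let $\mathbf n=(0,0,1)$ and $\mathbf n_i=(\sin\vartheta_i,0,\cos\vartheta_i)$. Let $\psi_i(t)$ equal $(1,0,0)$ at the left end of slot $i$. Let it satisfy $\dot\psi_i=-\omega_i\mathbf n_i\times\psi_i$ at the active times of that slot, and $\dot\psi_i=-\omega_i\mathbf n\times\psi_i$ at all other times.

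Before the slot, $\ip{\psi_i(t)}{\psi_i(t')}=\cos\omega_i(t-t')$. Each period consists of half-turns about $\mathbf n$ and $\mathbf n_i$, whose product is a rotation by $2\vartheta_i$ about the second coordinate axis. Since $2M_i\vartheta_i=\pi/2$, after the last period $\psi_i$ is constant and equal to $\pm\mathbf n$.

In $\HH_j=L^2(\RR;(\RR^3)^D)$ define unit vectors and skew-symmetric operators by
\begin{gather*}
y_j(t)(\xi)=(D\theta_j)^{-1/2}\varphi\Big(\frac{\xi-t}{\theta_j}\Big)\big(\psi_1(t),\dots,\psi_D(t)\big),\\
B_j=\partial_\xi+\bigoplus_i\big(\omega_i\mathbf n\times\cdot\,\big),\qquad
A_j=\frac{\sqrt{\theta_j}}j\bigoplus_i1_{\text{slot }i}(\xi)\big(\omega_i(\mathbf n_i-\mathbf n)\times\cdot\,\big).
\end{gather*}
Here $B_j$ acts on smooth functions of compact support. The support of $y_j(t)$ lies in $[t,t+\theta_j]$. At an active time of slot $i$, it is inside that slot. For $t\notin J_j$, it meets no slot of $J_j$. Hence
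$$\dot y_j=-(B_j+\eps A_j)y_j\qquad\text{for all }t .$$
The slots are disjoint and $\omega_i\vartheta_i\lesssim1/\theta_j$, so
\begin{equation}\label{cost}
\|A_jy_j(t)\|^2\lesssim\frac{1_{J_j}(t)}{j^2D_j\theta_j}.
\end{equation}

\emph{Step 3: passing from $y_{j-1}$ to $y_j$.} We discard the first interval. On $J_j$ let $\chi$ increase affinely from $0$ to $\pi/2$ during the middle third of the initial part, and be constant before and after. In $\bigoplus_j\HH_j$ define, for $t\in J_j$,
$$z=\cos\chi\;y_{j-1}+\sin\chi\;y_j,\qquad v=\dot\chi\,(-\sin\chi\;y_{j-1}+\cos\chi\;y_j).$$
Then $z$ is a continuous curve of unit vectors and $z(t)\rightharpoonup0$. Put
$$a=\Big(\bigoplus_jA_j\Big)z,\qquad c=\Big(\bigoplus_jB_j\Big)z-v ,$$
so that $\dot z=-c-\eps a$. By skewness, only $v$ contributes to the left side of \eqref{r2}.

Let $t\in J_j$ with $\dot\chi(t)\ne0$, let $t'$ be arbitrary, and put $u=(t'-t)/\theta_{j-1}$. If $|u|\ge N$, then $\ip{v(t)}{z(t')}=0$ because the supports are disjoint. Otherwise $t'$ lies in the initial part of $J_j$. Then $\ip{y_{j-1}(t)}{y_{j-1}(t')}=g(u)$, while \eqref{cos} gives
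$$\ip{y_j(t)}{y_j(t')}=g(u/N)\,\frac1D\sum_i\cos(\Omega_iu)=g(u)+O(j^{-2}).$$
Since $|\chi(t')-\chi(t)|\lesssim1/N$ whenever $g(u)\neq0$, we obtain
$$\ip{v(t)}{z(t')}=\dot\chi(t)\big[\sin(\chi(t')-\chi(t))\,g(u)+O(j^{-2})\big]=O(j^{-2}\dot\chi(t)).$$
Thus the values of $z,a,c$ at the times $t_k$ satisfy \eqref{r2}, with $\sigma_k=O(j^{-2}\dot\chi(t_k))$ for $t_k\in J_j$.

\emph{Step 4: summability.} The interval $J_j$ contains $O(D\theta_j)$ of the times $t_k$. Over these times, the sums of $\sigma_k$ and of $\|a(t_k)\|^2$ are $O(j^{-2})$, the latter by \eqref{cost}.

On $J_j$ we have $\|\dot z\|\lesssim N^{-9}$. The derivative $\dot z$ has $O(DN^2)$ jumps, and $\|\ddot z\|\lesssim N^{-18}$ between them. So both the sum of $\|\dot z(t_k)\|^2$ and the total variation of $\dot z$ on $J_j$ are $O(DN^{-7})$, which is summable in $j$. The total variation of $\dot z$ bounds $\sum_k\|z(t_{k+1})-z(t_k)-q_k\dot z(t_k)\|$ up to a constant. This proves \eqref{r1}, and Lemma \ref{real} applies.

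Finally, the sum of $\eps(t_k)^2$ over $t_k\in J_j$ is $O(j^2D_j)=O(j^6\log N_j)$. If $t_n\in J_j$, then $t_n\ge\theta_{j-1}$. Hence $\log N_j\lesssim\log n$ and $j\lesssim\log\log n$. As $\log N_j$ grows geometrically, summing over the intervals gives the bound on $V_n$. \epf

\begin{corollary}\label{cor}
Fix $\{\beta_k\}$ as in Algorithm 1, let $\rho_k\equiv\rho$, and consider either algorithm. Call a nondecreasing sequence $\Phi_n\ge1$ \emph{sufficient} for a class of problems if
$$\sum_{k\le n}(1-\alpha_k)^2=O(\Phi_n)$$
implies strong convergence on every problem of the class, from every starting point.
\begin{itemize}
\item[(i)] $\Phi_n$ is sufficient for linear problems if and only if $\sum_n\log n/(n\Phi_n)=\infty$.
\item[(ii)] For odd problems, growth of order $\log n/\log\log n$ is sufficient, and growth of order $\log n\,(\log\log n)^6$ is not.
\end{itemize}
The counterexamples have $\alpha_k\to1$. The same statements hold for $\alpha_k\equiv1$ and variable $\rho_k$, with $(\rho_k-\rho)^2$ in place of $(1-\alpha_k)^2$.
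\end{corollary}
\pf By \eqref{two} and Theorems \ref{lin}, \ref{odd} and \ref{exodd}, only necessity in (i) remains. Suppose the series converges, and put $\Psi(u)=\Phi_{\lfloor e^u\rfloor}$. By condensation, the numbers $\gamma_j=4^j/\Psi(2^{j-1})$, $j\ge0$, are summable. Define
$$L(u)=\Big(\sum_{j\ge0}\frac{\gamma_j2^j}{(2^j+u)^2}\Big)^{-1},\qquad\eps(t)=\sqrt{\frac{L(\log t)}t}.$$
The function $L$ is increasing, $L(u)=O(u^2)$, and $L^{(i)}/L=O(u^{-i})$ for $i\le3$. Moreover $\int_0^\infty du/L(u)=\sum_j\gamma_j<\infty$. Since $t^4\eps'(t)^2\sim tL(\log t)/4$, Theorem \ref{exlin} applies.

For $2^j\le u\le2^{j+1}$, the $j$th term of the sum gives $uL(u)\le18\Psi(2^{j-1})\le18\Psi(u/2)$. Taking $u=\log t_n$, which is at most $2\log n$ for large $n$, we get
$$V_n\lesssim1+\int_0^uL\lesssim\Psi(u/2)\le\Phi_n .$$
So $\Phi_n$ is not sufficient. \epf

\begin{remark}
Let $\beta_k$ and $\rho_k$ be constant, and let $1-\alpha_k=(\log k)^c/\sqrt k$ for large $k$. By Theorems \ref{lin} and \ref{exlin}, convergence is strong on all linear problems exactly when $c\le1/2$. For $c>1/2$ it can fail, although the step operators are linear and averaged, and eventually move monotonically along a line segment to their limit.
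\end{remark}

\section{Conclusions}

A vanishing Ishikawa step can destroy the strong convergence that constant parameters give on linear and odd problems. In terms of $\sum_{k\le n}(1-\alpha_k)^2$, the critical power of $\log n$ is $2$ for linear problems and $1$ for odd problems. The linear growth criterion is exact. In the odd case our two bounds differ by a power of $\log\log n$, and we have not determined the exact criterion. The linesearch method of \cite{DHK}, whose weights depend on the iterates, is not covered by these results.

\end{document}
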